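# A Short Stability Proof for Reduced Attitude Formation on Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Markdahl, Zhang, Hu and Hong studied $n\ge2$ identical agents on the 2-sphere that follow a sign-reversed consensus law over a directed or undirected ring. They proved that an antipodal formation ($n$ even) or a cyclic formation ($n$ odd) is asymptotically stable, with an explicit region of attraction, and that on the undirected ring all other equilibria are unstable. This paper gives a short proof of these results, with the same regions of attraction. It rests on an identity that provides one smooth Lyapunov function for both graphs and both parities. The identity also extends convergence from almost all initial states to the directed ring.

## 1 Introduction

Coordinating the pointing directions of several rigid bodies, such as satellites or cameras, is a basic task in multi-agent control. A pointing direction, or reduced attitude, is a point of the sphere $\mathcal S^2$. Since the sphere is compact, agents that merely repel their neighbors can settle into a regular pattern that appears nowhere in the control law.

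Song et al. [10] established this for rings. Their Theorems 4.3 and 5.4 give the asymptotic stability of the antipodal and the cyclic formation on either ring. Their Theorems 4.5 and 5.5 show that on the undirected ring every trajectory approaches the equilibria, of which all those outside the formation are unstable.

Later work has treated the tetrahedron formation [11]. Almost global consensus on spheres of dimension at least two holds over any connected undirected graph [6], and there is a corresponding result for two antagonistic groups [7]. These two results cover the undirected ring with $n$ even. They need symmetric coupling, and signs that can be removed by reflecting some agents, so they do not apply to directed or odd rings. For those cases we know of no shorter proof than the original one.

Can all four cases be handled by one elementary argument? The obstacle seems to be that the directed system is not a gradient flow. We show that the potential of the undirected system nevertheless decreases along it. This changes the proof of [10] in three ways.

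(i) Stability follows because the formation is the set of minimizers of the potential, which is read off from one eigenvalue. The spherical trigonometry and distance estimates of [10, Lemmas 3.3, 4.1, 5.1, 5.2] are not needed.

(ii) The ordinary LaSalle principle replaces an invariance argument for a nonsmooth function.

(iii) One trace computation shows that all other equilibria of the undirected ring are unstable, without classifying them.

Several ideas are retained from [10] and proved again here: the monotonicity of the smallest distance between neighbors, the closing condition around the ring, and linearization normal to a great circle. The potential itself is used there for the undirected ring. The trace computation is an instance of the principle that rank-deficient second-order critical points of a factorized semidefinite program are optimal [1,2].

Sections 2 and 3 fix the notation and derive the identity. Section 4 proves the theorems of [10]. Section 5, which is not needed for that purpose, proves almost global convergence on the directed ring, and Section 6 concludes.

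## 2 Notations and preliminaries

There are $n\ge2$ agents, indexed modulo $n$. Agent $i$ has reduced attitude $\Gamma_i\in\mathcal S^2\subset\mathbb R^3$ and is steered by its angular velocity $\omega_i$:
$$\dot\Gamma_i=\omega_i\times\Gamma_i .$$
The state is $\mathbf\Gamma=(\Gamma_1,\dots,\Gamma_n)\in(\mathcal S^2)^n$, and $d_{\mathcal M}(\mathbf\Gamma)$ is its distance to a set $\mathcal M$. Let $\theta_i\in[0,\pi]$ be the angle between $\Gamma_i$ and $\Gamma_{i+1}$, and put
$$c_i=\Gamma_i^T\Gamma_{i+1}=\cos\theta_i,\qquad a_i=\Gamma_i\times\Gamma_{i+1},$$
so that $c_i^2+\|a_i\|^2=1$.

The rotation through the angle $\theta$ about a unit axis $u$ is written $\exp(\theta\widehat u)$. For $v\perp u$,
$$\exp(\theta\widehat u)v=\cos\theta\,v+\sin\theta\,(u\times v).\tag{1}$$

Let $A$ be the symmetric $n\times n$ matrix with $(Ah)_i=h_{i-1}+h_{i+1}$. It is circulant, with eigenvalues $2\cos(2\pi k/n)$, $k=0,\dots,n-1$.

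The two theorems of Section 4 use only LaSalle's principle and Lyapunov's indirect method [3]. To pass from them to statements about almost all initial states, we quote two classical facts.

**Lemma 2.1** (Łojasiewicz [5]). *Let $V$ be a real analytic function on a compact analytic Riemannian manifold. Near each point $p$, one has $|V-V(p)|^\rho\le K\|\operatorname{grad}V\|$ for some $\rho\in(0,1)$ and $K>0$. Every trajectory of $-\operatorname{grad}V$ converges to a single point.*

**Lemma 2.2.** *For a smooth vector field on a compact manifold, the initial states whose trajectories converge to an equilibrium at which the Jacobian has an eigenvalue with positive real part form a set of measure zero.*

Lemma 2.2 is [4, Theorem 2] applied to the time-one map. It is a consequence of the center-stable manifold theorem [8, Theorem III.7].

## 3 Problem formulation and closed-loop system

This section first describes the formations as the minimizers of a function, and then differentiates that function along the closed loop.

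### 3.1 Intrinsic reduced attitude formation

**Assumption 3.1.** The inter-agent graph is the directed ring, with neighbor sets $\mathcal N_i=\{i+1\}$, or the undirected ring, with $\mathcal N_i=\{i-1,i+1\}$.

On the undirected ring with $n=2$ we count the single neighbor twice, which only rescales time.

Let $\alpha$ be the largest multiple of $2\pi/n$ not exceeding $\pi$, and define
$$\mathcal M=\{\mathbf\Gamma:\ \Gamma_i=\exp((i-1)\alpha\widehat u)v\ \text{ for all } i,\ \ u,v\in\mathcal S^2,\ u\perp v\}.$$
For even $n$ we have $\alpha=\pi$, and $\mathcal M$ is the *antipodal formation* $\Gamma_i=(-1)^{i-1}v$. For odd $n$ we have $\alpha=\pi-\pi/n$, and $\mathcal M$ is the *cyclic formation*, in which the agents are equally spaced on a great circle. These are the sets $\mathcal M_e$ and $\mathcal M_o$ of [10]. Put
$$V(\mathbf\Gamma)=\sum_{i=1}^n c_i,\qquad W(\mathbf\Gamma)=\min_i\theta_i .$$
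The next lemma expresses that $2\cos\alpha$ is the smallest eigenvalue of $A$. Its short proof is in Appendix A.

**Lemma 3.2.** *$V(\mathbf\Gamma)\ge n\cos\alpha$, with equality if and only if $\mathbf\Gamma\in\mathcal M$.*

### 3.2 Control law and closed-loop system

The control law of [10] is $\omega_i=-\sum_{j\in\mathcal N_i}\Gamma_i\times\Gamma_j$, which gives
$$\dot\Gamma_i=\sum_{j\in\mathcal N_i}\big[(\Gamma_i^T\Gamma_j)\Gamma_i-\Gamma_j\big].\tag{2}$$
On the directed ring, $\omega_i=-a_i$. On the undirected ring, $\omega_i=a_{i-1}-a_i$, and (2) is the gradient flow $\dot{\mathbf\Gamma}=-\operatorname{grad}V$.

**Lemma 3.3.** *Under Assumption 3.1, every trajectory of (2) satisfies*
$$2\dot c_i=\sum_{j\in\mathcal N_i}\big(c_i^2-c_j^2-\|a_i-a_j\|^2\big).\tag{3}$$

**Proof.** On either ring, $\omega_i-\omega_{i+1}=\sum_{j\in\mathcal N_i}(a_j-a_i)$. By the triple product rule,
$$2\dot c_i=2a_i^T(\omega_i-\omega_{i+1})=\sum_{j\in\mathcal N_i}\big(\|a_j\|^2-\|a_i\|^2-\|a_i-a_j\|^2\big).$$
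Now substitute $\|a_k\|^2=1-c_k^2$. ∎

When (3) is summed around the ring, the terms $c_i^2-c_j^2$ cancel and leave
$$\dot V=-\frac12\sum_{i=1}^n\sum_{j\in\mathcal N_i}\|a_i-a_j\|^2\le0.\tag{4}$$
By LaSalle's principle, all limit points of every trajectory lie in
$$\mathcal D=\{\mathbf\Gamma:\ a_1=\dots=a_n\}.$$
At each point of $\mathcal D$ there is a unit vector $u$ such that
$$u\perp\Gamma_i,\qquad \Gamma_{i+1}=\exp(\theta_i\widehat u)\Gamma_i\qquad\text{for all } i.\tag{5}$$
Indeed, if $a_1\ne0$, take $u=a_1/\|a_1\|$. Otherwise every $\Gamma_i$ is $\pm\Gamma_1$, and any unit $u\perp\Gamma_1$ will do.

**Remark 3.4.** It is noted in [10, Remark 4.6] that trajectories on the directed ring approach an invariant set containing non-equilibrium points. The set $\mathcal D$ makes this explicit: on it all agents have the angular velocity $-a_1$, so the configuration rotates rigidly. For the cyclic formation the angular speed is $\sin(\pi/n)$.

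## 4 Antipodal and cyclic formations

In this section the two parities are treated together. We begin with a second consequence of (3).

**Lemma 4.1.** *Under Assumption 3.1, if $W(\mathbf\Gamma(0))>\pi/2$, then $W(\mathbf\Gamma(t))\ge W(\mathbf\Gamma(0))$ for all $t\ge0$.*

**Proof.** The function $m=\max_i c_i=\cos W$ is Lipschitz in time. At a time $t>0$ where it is negative and differentiable, choose $i$ with $c_i=m$. Then $\dot m=\dot c_i$, because $m-c_i$ has a minimum at $t$. Since $c_j\le c_i<0$ for all $j$, (3) gives $\dot c_i\le0$. Thus $m$ cannot increase while it is negative, and $m(0)<0$. ∎

The following theorem combines Theorems 4.3 and 5.4 of [10].

**Theorem 4.2.** *Under Assumption 3.1, the set $\mathcal M$ is asymptotically stable for (2), and its region of attraction contains*
$$\Omega=\begin{cases}\{\mathbf\Gamma: W(\mathbf\Gamma)>\pi-2\pi/n\},& n\text{ even},\\[2pt] \{\mathbf\Gamma: W(\mathbf\Gamma)>\max\{\pi-3\pi/n,\ \pi/2\}\},& n\text{ odd}.\end{cases}$$

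**Proof.** By Lemma 3.2 and compactness, the sets $\{V<n\cos\alpha+\delta\}$, $\delta>0$, form a basis of neighborhoods of $\mathcal M$. They are positively invariant by (4), so $\mathcal M$ is stable.

Since $\Omega$ is a neighborhood of $\mathcal M$, it remains to show that any limit point $\mathbf\Gamma^*\in\mathcal D$ of a trajectory starting in $\Omega$ belongs to $\mathcal M$.

If $n=2$, then $\mathcal D=\{c_1=\pm1\}$ and $\Omega=\{c_1<1\}$. As $V=2c_1$ does not increase, $c_1=-1$ at $\mathbf\Gamma^*$.

If $n\ge3$, then for both parities $\Omega=\{W>\max\{\alpha-2\pi/n,\ \pi/2\}\}$, so $\mathbf\Gamma^*\in\Omega$ by Lemma 4.1. At $\mathbf\Gamma^*$ the angles $\theta_i$ exceed $\pi/2$ and have the same sine $\|a_1\|$, so they have a common value $\theta$. Applying (5) once around the ring shows that $n\theta$ is a multiple of $2\pi$. The only multiple of $2\pi/n$ in $(\alpha-2\pi/n,\pi]$ is $\alpha$. Hence $\theta=\alpha$ and $\mathbf\Gamma^*\in\mathcal M$. ∎

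The next theorem and its corollary give Theorems 4.5 and 5.5 of [10].

**Theorem 4.3.** *On the undirected ring, $\mathcal D$ is the equilibrium set of (2), and every trajectory approaches one of its connected components. At each equilibrium outside $\mathcal M$ the Jacobian has a positive eigenvalue, so that equilibrium is unstable.*

**Proof.** Since $\omega_i=a_{i-1}-a_i$ is orthogonal to $\Gamma_i$, we have $\|\dot\Gamma_i\|=\|a_i-a_{i-1}\|$. So the equilibrium set is $\mathcal D$. The limit set of a trajectory is connected and lies in $\mathcal D$, hence in one component.

Fix $\mathbf\Gamma^*\in\mathcal D\setminus\mathcal M$ and take $u$ as in (5). For $h\in\mathbb R^n$, the tangent perturbation $(h_1u,\dots,h_nu)$ changes no inner product $\Gamma_i^T\Gamma_j$ to first order. The Jacobian of (2) therefore preserves the space of these perturbations, and acts on $h$ by the symmetric matrix
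$$B=\operatorname{diag}(c^*_{i-1}+c^*_i)-A .$$
Take any $\mathbf\Gamma'\in\mathcal M$, and let $Y$ be the $n\times3$ matrix whose rows are the unit vectors $\Gamma'_i$. By Lemma 3.2,
$$\operatorname{tr}(Y^TBY)=2V(\mathbf\Gamma^*)-2V(\mathbf\Gamma')>0 .$$
Hence $B$ has a positive eigenvalue. ∎

**Corollary 4.4.** *On the undirected ring, every trajectory of (2) converges to an equilibrium, which lies in $\mathcal M$ for almost all initial states. No nonempty set of equilibria disjoint from $\mathcal M$ is stable.*

**Proof.** The first statement follows from Theorem 4.3 and Lemmas 2.1 and 2.2. A set of equilibria disjoint from $\mathcal M$ lies outside $\Omega$, hence at positive distance from $\mathcal M$. Yet each of its neighborhoods contains states attracted to $\mathcal M$. ∎

## 5 Almost global formation on the directed ring

For the directed ring, almost global convergence is obtained in [10] only when $n=2$. This property should not be taken for granted on directed graphs: for a discrete-time consensus law on $\mathcal S^2$ it fails on some strongly connected graphs [9]. On the ring it follows from (4).

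**Theorem 5.1.** *On the directed ring with any $n\ge2$, the trajectory of (2) satisfies $d_{\mathcal M}(\mathbf\Gamma(t))\to0$ for almost all initial states.*

**Proof.** We first remove the rigid rotation. Let $\dot R=\widehat\omega_1R$ with $R(0)=I$, where $\widehat\omega_1v=\omega_1\times v$, and replace each $\Gamma_i$ by $R^T\Gamma_i$. This changes neither the initial state nor $d_{\mathcal M}$, $V$ or $\|a_i-a_j\|$. The system becomes
$$\dot\Gamma_i=f_i(\mathbf\Gamma)=(a_1-a_i)\times\Gamma_i .$$
The proof of Theorem 4.3 shows that $\|\operatorname{grad}V\|^2=\sum_i\|a_i-a_{i-1}\|^2$. Therefore (4) and the Cauchy–Schwarz inequality give
$$\langle\operatorname{grad}V,f\rangle=-\tfrac12\|\operatorname{grad}V\|^2,\qquad \|f\|\le n\|\operatorname{grad}V\|.\tag{6}$$

Next, Łojasiewicz's argument shows that each trajectory of $f$ converges. Let $V_\infty$ be the limit of $V$ along it. If this value is attained, the trajectory is stationary by (6). Otherwise, by compactness, the inequality in Lemma 2.1 holds with fixed $\rho$ and $K$ near the level set $\{V=V_\infty\}$. For large $t$, (6) then yields
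$$-\frac{d}{dt}(V-V_\infty)^{1-\rho}\ \ge\ \frac{1-\rho}{2nK}\,\|f\|.$$
So the trajectory has finite length and converges to a point of $\mathcal D$.

Finally, fix a point of $\mathcal D\setminus\mathcal M$. Let $J$ be the Jacobian of $f$ and $H$ the Hessian of $V$ there. The second-order terms of the equality in (6) give $\xi^THJ\xi=-\frac12\|H\xi\|^2$ for all tangent vectors $\xi$. Since $-H$ is the Jacobian of the undirected system, $H$ has negative eigenvalues by Theorem 4.3. Let $-\lambda$ be the one closest to zero. As in the discrete-time analysis of coordinate descent in [4], we follow the quantity $q=-\xi^TH\xi$. Along $\dot\xi=J\xi$,
$$\dot q=\|H\xi\|^2\ge\lambda q .$$
A solution with $q(0)>0$ thus grows exponentially, so $J$ has an eigenvalue with positive real part. By Lemma 2.2, almost every trajectory of $f$ converges to a point of $\mathcal M$. ∎

## 6 Conclusions

The stability of the antipodal and cyclic formations under (2) follows from the identity (3) and the smallest eigenvalue of the ring. Summed over all edges, the identity gives a smooth Lyapunov function. Evaluated on a shortest edge, it keeps trajectories in the regions of attraction found in [10]. The Lyapunov function also yields almost global convergence on both rings. The proof does not reproduce the explicit distance estimates that serve as lemmas in [10], since the theorems do not require them.

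## References

[1] N. Boumal, V. Voroninski and A. S. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. arXiv:1606.04970, 2016.

[2] M. Journée, F. Bach, P.-A. Absil and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 20:2327–2351, 2010.

[3] H. K. Khalil. *Nonlinear Systems*, 3rd edition. Prentice Hall, 2002.

[4] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406, 2017.

[5] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Università di Bologna, 115–117, 1984.

[6] J. Markdahl, J. Thunberg and J. Gonçalves. Almost global consensus on the $n$-sphere. *IEEE Trans. Automat. Control*, 63:1664–1675, 2018.

[7] L. Mi, J. Gonçalves and J. Markdahl. Asymptotically stable polarization of multi-agent gradient flows over manifolds. arXiv:2301.04877, 2023.

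[8] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

[9] G. Sidorenko and J. Thunberg. Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs. arXiv:2610.28341, 2026.

[10] W. Song, J. Markdahl, S. Zhang, X. Hu and Y. Hong. Intrinsic reduced attitude formation with ring inter-agent graph. *Automatica*, 85:193–201, 2017. Statement numbers refer to arXiv:1705.09950.

[11] S. Zhang, W. Song, F. He, Y. Hong and X. Hu. Intrinsic tetrahedron formation of reduced attitude. *Automatica*, 87:375–382, 2018.

## Appendix A. Proof of Lemma 3.2

Let $X$ be the $n\times3$ matrix with rows $\Gamma_i^T$. Since $A-2\cos\alpha\,I$ is positive semidefinite,
$$2\big(V(\mathbf\Gamma)-n\cos\alpha\big)=\operatorname{tr}\big(X^T(A-2\cos\alpha\,I)X\big)\ge0 .$$

(Sufficiency) On $\mathcal M$ every $c_i$ equals $\cos\alpha$, so equality holds.

(Necessity) Equality forces $(A-2\cos\alpha\,I)X=0$, that is,
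$$\Gamma_{i+1}=2\cos\alpha\,\Gamma_i-\Gamma_{i-1}\qquad\text{for all } i.$$
Taking squared norms for $i=2$ gives $c_1=\cos\alpha$, because $\cos\alpha\ne0$. Hence $\Gamma_2=\exp(\alpha\widehat u)\Gamma_1$ for some unit $u\perp\Gamma_1$. By (1), the sequence $\exp((i-1)\alpha\widehat u)\Gamma_1$ satisfies the same recursion as $\Gamma_i$. The first two terms agree, so the sequences coincide and $\mathbf\Gamma\in\mathcal M$. ∎
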